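\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\bo}{\mathbf o}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\smax}{smax}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{The Exact Error of Approximate Joint Realization for $N$-Player Games with Exploratory Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In entropy-regularized stochastic differential games with frozen opponents, the players' Gibbs responses are conditional densities that may belong to no joint law. Liu bounded the Kullback--Leibler error of an approximate joint realization in terms of a cross-partial compatibility gap. We determine the best possible bound. For every gap field, the worst-case error equals a variational quantity that weighs the gain along closed deviation paths against the entropy of the order in which the players move. The formula holds for continuous Hamiltonians and vector actions. Under a uniform bound on four-cycle defects it reduces to an explicit expression that is optimal for every $N$. For an action interval $U$ and gaps at most $\varepsilon$, the optimal two-player bound is $\log\cosh(\varepsilon|U|^2/8)$, the optimal quadratic bound for $N$ players is $(N-1)^2\varepsilon^2|U|^4/128$, and the large-$N$ asymptotics are identified uniformly in $\varepsilon$.
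\end{abstract}

\section{Introduction}

Entropy regularization turns the optimal control of a diffusion into a Gibbs density on the action space \cite{WZZ20,JZ23}. Liu \cite{Liu26} carried this formulation over to $N$-player games in which each player treats the opponents' current actions as permanent. The responses are then $N$ conditional densities, and an equilibrium is a joint law having them as full conditionals. On a compact action interval $U$, such a law exists exactly when certain cross-partial gaps $\Delta^{ij}$ vanish \cite[Thm.~8]{Liu26}. The quantitative form of this criterion is \cite[Thm.~16]{Liu26}. If $|\Delta^{ij}|\le\varepsilon$ and
\[
r:=\tfrac14(N-1)\varepsilon|U|^2,
\]
then some joint density has all its conditionals within Kullback--Leibler divergence $(e^{8r}-1)^2$ of the responses, and within $256r^2$ when $8r\le1$.

Compatibility of conditional distributions is a classical question \cite{AP89}. Nearly compatible joint laws have been obtained by optimization \cite{AG98,KSJ17}, from Gibbs samplers \cite{Mure19,TA26}, and by averaging path constructions over the orders of the variables \cite{Lowd12}. Minimax rates for estimating a coherent approximation from finitely many queries appear in \cite{WZZL26}. These works construct or estimate a compromise for given conditionals. Our question is how large the error of the best compromise can be when only the gap is known.

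A second line of work measures the distance of a game from the potential games of \cite{MS96}; see \cite{COP13}. Guo, Li and Zhang \cite{GLZ24} construct an $\alpha$-potential from the asymmetry of second derivatives. The static version in \cite[Cor.~1]{RJPKT25} gives $\alpha=2r$ in our setting, and centering its base point gives $\alpha=r$. The sharp divergence bound for a log-likelihood ratio of range $r$ is a known function $\kappa(r)\le\min\{r^2/8,r\}$ \cite{Specht60,DDR20}. Together these results already improve Liu's estimate to $\kappa(r)$, which is the best bound we can extract from the literature.

We solve the extremal problem itself. To each system of responses we attach a number $\Lambda$ that depends only on its gaps. It is defined through families of closed deviation paths that branch according to which player moves next. Theorem~\ref{thm:main} shows that $\Lambda$ bounds the least achievable error, and that responses with the same gaps come arbitrarily close to this bound. No estimate in terms of the gaps can therefore be better, whatever norm is used to measure them. The upper bound comes from a Bellman operator of the kind used for entropy games \cite{AGGG19}, combined with convex duality. The lower bound stores the recent history of a deviation path in the players' actions.

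We then evaluate $\Lambda$. If the four-cycle defects at a base action are at most $\delta$, the optimal bound for every $N$ is the explicit number $F_N(\delta)$ in \eqref{eq:FN}. Liu's hypothesis gives $\delta=\varepsilon|U|^2/4$, and $F_N(\delta)<\kappa(r)$ for all $N\ge2$ and $\varepsilon>0$. Under that hypothesis the exact two-player error is $\log\cosh(r/2)$, which is asymptotically half of $\kappa(r)$ for large gaps. For every $N$ the best quadratic bound is $r^2/8$. In particular, the quadratic dependence on the number of players cannot be removed. All lower bounds are realized by stochastic differential games of Liu's model.

Section~\ref{sec:prelim} collects facts about binary divergences. Section~\ref{sec:problem} recalls the model and defines $\Lambda$. Section~\ref{sec:analysis} proves the error formula and evaluates it. Section~\ref{sec:value} derives the value loss, and Section~\ref{sec:concluding} lists what remains open. Appendix~\ref{app} contains a convexity computation.

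\section{Preliminaries}\label{sec:prelim}

Throughout, $N\ge2$, and $U\subset\mathbb R^m$ is a nonempty compact set equal to the closure of its interior. Its Lebesgue measure is $|U|$. We fix a base action $o\in U$ and put $\bo=(o,\ldots,o)\in U^N$. The profile $(a,u^{-i})$ is $u$ with its $i$th action replaced by $a$. For a probability vector $q$, let $\Ent(q)=-\sum_jq_j\log q_j$. We use without comment the joint convexity of $\KL$ and the data-processing inequality.

Let $p(s)=e^s/(1+e^s)$, and let $d(a\|b)$ be the divergence between Bernoulli laws with means $a$ and $b$. Define
\begin{equation}\label{eq:phi}
\varphi(s,z):=d\big(p(s)\,\|\,p(s+z)\big)=\log\big(1-p(s)+p(s)e^z\big)-p(s)z .
\end{equation}
Then $\varphi(0,z)=\log\cosh(z/2)$, and $\partial_z\varphi=p(s+z)-p(s)\in(0,1)$ for $z>0$. For $K>0$ there is a unique $Z_K(s)>0$ with $\varphi(s,Z_K(s))=K$, and
\begin{equation}\label{eq:shift}
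Z_K(s)+\eta\le Z_{K+\eta}(s),\qquad \eta>0 .
\end{equation}
The following property of these level curves is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:convex}
The function $Z_K$ is convex on $\mathbb R$ and increasing on $[0,\infty)$.
\end{lemma}

For $r>0$, the strictly concave function $f_r(p)=\log(1-p+pe^r)-pr$ on $[0,1]$ is maximal at $p_r=1/r-1/(e^r-1)\in(0,\frac12)$. With $y=r/2$, its maximum is
\[
\kappa(r):=\log\frac{\sinh y}{y}+y\coth y-1
=\sum_{n\ge1}\Big[\log\Big(1+\frac{y^2}{\pi^2n^2}\Big)+\frac{2y^2}{y^2+\pi^2n^2}\Big].
\]
This is the logarithm of Specht's ratio \cite{Specht60}. The series is concave in $y^2$, so $\kappa(r)/r^2$ decreases from the limit $1/8$ at zero. Also $\kappa(r)\le r$, because $f_r\le r$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Frozen Responses}

In the model of \cite{Liu26}, the state satisfies $dX^k=b^k(t,X,u)\,dt+\sigma^k(t,X,u)\,dW^k$ for $k=1,\ldots,N$. Player $i$ has running reward $f^i$, terminal reward $g^i$, discount rate $\beta^i$ and exploration weight $\gamma^i>0$. Let $\tilde V^i(t,x;u^{-i})$ be its entropy-regularized value when the opponents keep playing $u^{-i}$ until time $T$. When this value is classical, put
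\[
H_v^i(t,x,u)=\sum_{k=1}^N\Big[b^k\partial_{x^k}\tilde V^i+\tfrac12(\sigma^k)^2\partial^2_{x^k}\tilde V^i\Big]+f^i(t,x,u^i).
\]
At a fixed $(t,x)$, with $\theta^i=H^i_v(t,x,\cdot)/\gamma^i$, the response of player $i$ is
\begin{equation}\label{eq:gibbs}
\pi^i_\theta(u^i\mid u^{-i})=\frac{e^{\theta^i(u)}}{\int_Ue^{\theta^i(a,u^{-i})}\,da}.
\end{equation}
We call any family $\theta=(\theta^1,\ldots,\theta^N)$ of continuous functions on $U^N$ a \emph{score profile}. The next observation shows that lower bounds proved for smooth score profiles hold within the model.

\begin{proposition}\label{prop:realize}
For any exploration weights, every smooth score profile equals $(H_v^i/\gamma^i)_i$, at all $(t,x)$, for a uniformly elliptic game whose coefficients are smooth with bounded derivatives.
\end{proposition}

\begin{proof}
Take $b^i=\gamma^i\theta^i(u)$, $\sigma^i=1$, $f^i=0$, $g^i(x)=x^i$ and $\beta^i=0$. With $u^{-i}$ frozen, a policy $\pi$ earns
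$x^i+\gamma^i\,\mathbb E\int_t^T\!\int_U(\theta^i-\log\pi)\,\pi\,du^i\,ds$.
The Gibbs variational formula gives $\tilde V^i=x^i+(T-t)\gamma^i\log\int_Ue^{\theta^i}du^i$. Hence $H^i_v=\gamma^i\theta^i$.
\end{proof}

\subsection{Realization Error and Compatibility Gap}

A \emph{joint density} is a probability density $\psi$ on $U^N$ whose $(N-1)$-player marginals are positive almost everywhere, so that its full conditionals $\psi^i$ are defined. Set
\[
\cD(\theta,\psi):=\max_i\esssup_{u^{-i}}\KL\big(\psi^i(\cdot\mid u^{-i})\,\|\,\pi^i_\theta(\cdot\mid u^{-i})\big),
\qquad \cD(\theta):=\inf_\psi\cD(\theta,\psi).
\]
For positive continuous $\psi$, the essential supremum is a maximum over all $u^{-i}$. This is the error estimated in \cite[Thm.~16]{Liu26}.

For $C^2$ scores, Liu's compatibility gap is $\Delta^{ij}=\partial_{u^i}\partial_{u^j}(\theta^i-\theta^j)$, an $m\times m$ matrix when actions are vectors. Its finite-difference analogue is the four-cycle defect of \cite{MS96}. With $\nabla_if(u):=f(u)-f(o,u^{-i})$, let
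\[
\square^{ij}:=\nabla_i\nabla_j(\theta^i-\theta^j),\qquad i\ne j.
\]
If $U$ is convex and the scores are $C^2$, then
\begin{equation}\label{eq:stokes}
\square^{ij}(u)=\int_0^1\!\!\int_0^1(u^i-o)^\intercal\Delta^{ij}(u_{s,s'})\,(u^j-o)\,ds\,ds',
\end{equation}
where $u_{s,s'}$ is $u$ with $u^i$ and $u^j$ replaced by $o+s(u^i-o)$ and $o+s'(u^j-o)$.

Write $\theta+\Psi$ for the profile obtained by adding one function $\Psi$ to every score. This operation changes neither $\square^{ij}$ nor $\Delta^{ij}$. Conversely, two profiles with the same defects differ by such a $\Psi$ and by terms that cancel in \eqref{eq:gibbs}; apply Lemma~\ref{lem:potential} below to their difference. By \eqref{eq:stokes}, the same is true of $C^2$ profiles with the same gaps on a convex $U$. The best bound that can be deduced from the gaps of $\theta$ is therefore $\sup_\Psi\cD(\theta+\Psi)$.

\subsection{Branching Loops}

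A \emph{path} of length $n$ is a sequence $(i_k,u_k)_{k=0}^n$ of players and profiles such that
\[
(i_0,u_0)=(N,\bo),\qquad i_k\ne i_{k-1},\qquad u_k^{-i_k}=u_{k-1}^{-i_k}\quad(1\le k\le n).
\]
We call $i_k$ the $k$th \emph{mover}. A mover is allowed to keep its action. The \emph{gain} of the path is $\sum_{k=1}^n[\theta^{i_k}(u_k)-\theta^{i_k}(u_{k-1})]$.

\begin{definition}\label{def:loop}
A \emph{tree} of length $n\ge1$ is a nonempty set $\cT$ of paths of length $n$ in which, for every $k$, the movers $i_1,\ldots,i_k$ determine $u_k$. Its entropy and mean gain are
\[
S(\cT):=\frac1n\log|\cT|,\qquad G(\cT):=\frac1n\min\{\text{gain of }P:P\in\cT\}.
\]
A \emph{branching loop} is a tree of length $n\ge N$ in which every path ends at $\bo$ and has $1,\ldots,N$ as its last $N$ movers. Put
\begin{equation}\label{eq:Lambda}
\Lambda(\theta):=\sup\big\{\varphi\big(-S(\cT),\,G(\cT)^+\big):\ \cT\text{ is a branching loop}\big\}.
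\end{equation}
\end{definition}

The gain of one step is at most $C_\theta:=2\max_i\|\theta^i\|_\infty$ in absolute value, so $\Lambda(\theta)$ is finite. The paths of a branching loop are closed, so $\Lambda(\theta+\Psi)=\Lambda(\theta)$.

Any tree $\cT$ of length $n$ can be \emph{closed up}. Keep the paths with the most frequent last mover $i$, and append the movers $i+1,\ldots,N,1,\ldots,N$, each choosing $o$. The result is a branching loop $\cT'$ of some length $n'\in[n,n+2N]$, and
\begin{equation}\label{eq:close}
|\cT|/N\le|\cT'|\le|\cT|,\qquad n'G(\cT')\ge nG(\cT)-2NC_\theta .
\end{equation}
Closing up thus changes $S$ by $O(1/n)$ and lowers $G$ by at most $O(1/n)$, with constants depending only on $N$ and $C_\theta$.

Lemma~\ref{lem:convex} lets us replace the nonlinear expression in \eqref{eq:Lambda} by one linear inequality.

\begin{lemma}\label{lem:line}
\begin{enumerate}
\item[(i)] If $\cT$ is a branching loop and $-S(\cT)\le s\le0$, then $\varphi(s,G(\cT)^+)\le\Lambda(\theta)$.
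\item[(ii)] For each $K>\Lambda(\theta)$ there are $c,R\ge0$ such that $G(\cT)+cS(\cT)\le R$ for every branching loop, and $R+cs\le Z_K(s)$ for every $s\in\mathbb R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Concatenating every path of one branching loop with every path of another gives a branching loop. Its pair $(S,G)$ is the length-weighted average of the two pairs. A nonempty subset of a branching loop is a branching loop with no smaller mean gain.

(i) Let $\cT$ have length $n$. Keep $\lfloor e^{-skn}\rfloor$ paths of the $k$-fold concatenation of $\cT$, and let $k\to\infty$.

(ii) Let $\mathcal C$ be the closure of the union of the quadrants $[-S(\cT),\infty)\times(-\infty,G(\cT)]$ over all branching loops. Concatenation shows that $\mathcal C$ is convex. By (i), $G(\cT)\le Z_K(s)$ for $-S(\cT)\le s\le0$, and by Lemma~\ref{lem:convex} also for $s\ge0$. Hence $\mathcal C$ is disjoint from the open convex set $\{(s,z):z>Z_K(s)\}$.

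That set meets every vertical line, so a separating line is not vertical. We obtain $c,R$ with $z\le R+cs$ on $\mathcal C$ and $R+cs\le Z_K(s)$ on $\mathbb R$. The loop consisting of one constant path gives $[0,\infty)\times\{0\}\subset\mathcal C$. Thus $c,R\ge0$.
\end{proof}

\section{Compatibility Analysis}\label{sec:analysis}

\subsection{Approximate Joint Realization}

We first convert the inequality on loops into a pointwise inequality between the scores. The subeigenvector used in the proof is the standard one from nonlinear Perron--Frobenius theory \cite{GG04}.

\begin{lemma}\label{lem:bellman}
Let $c,R\ge0$ satisfy $G(\cT)+cS(\cT)\le R$ for all branching loops. Let $U_0\subset U$ be finite with $o\in U_0$, and let $R'>R$. Then there are functions $h^i$ on $U_0^N$ such that $\theta^i-h^i$ does not depend on $u^i$ and, at every point of $U_0^N$,
\begin{equation}\label{eq:h}
h^i-\sum_{j\ne i}q_jh^j+c\Ent(q)\le R'
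\end{equation}
for every $i$ and every probability vector $(q_j)_{j\ne i}$.
\end{lemma}

\begin{proof}
For a finite family $(y_j)$, let $\smax_jy_j:=\max_q[\sum_jq_jy_j+c\Ent(q)]$. This equals $c\log\sum_je^{y_j/c}$ if $c>0$, and $\max_jy_j$ if $c=0$. For functions $V$ on $\{1,\ldots,N\}\times U_0^N$, define
\[
(\cA V)(i,u):=\smax_{j\ne i}\ \max_{a\in U_0}\big[\theta^j(a,u^{-j})-\theta^j(u)+V(j,(a,u^{-j}))\big].
\]
The operator $\cA$ is monotone and commutes with the addition of constants.

Choosing a maximizing action at each stage shows that $(\cA^n0)(N,\bo)$ is the $\smax$ of the gains over a tree of length $n$ with one path for each admissible sequence of movers. Sort these paths into at most $2nC_\theta+2$ classes by the integer part of the gain. For some class, with $Q$ paths and integer part $g$,
\[
(\cA^n0)(N,\bo)\le g+1+c\log Q+c\log(2nC_\theta+2).
\]
This class is a tree. Closing it up and using \eqref{eq:close} gives
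\[
g-2NC_\theta+c\log(Q/N)\le(n+2N)R.
\]
Therefore $(\cA^n0)(N,\bo)\le nR+O(\log n)$. Every $(i,u)$ is the end of a path in $U_0^N$ of some length $k\le2N$, and then $(\cA^n0)(i,u)\le(\cA^{n+k}0)(N,\bo)+kC_\theta$. It follows that $\cA^n0\le nR'$ everywhere for some $n\ge1$.

Put $V=\min_{0\le k<n}(\cA^k0-kR')$. By monotonicity,
\[
\cA V\le R'+\min_{1\le k\le n}(\cA^k0-kR')\le R'+V .
\]
Define $h^j(u):=\theta^j(u)-\max_{a\in U_0}[\theta^j(a,u^{-j})+V(j,(a,u^{-j}))]$. Then $h^i(u)\le-V(i,u)$ and $(\cA V)(i,u)=\smax_{j\ne i}(-h^j(u))$. Hence $h^i+\smax_{j\ne i}(-h^j)\le R'$, which is \eqref{eq:h}.
\end{proof}

Inequality \eqref{eq:h} yields a reverse arithmetic--geometric mean inequality in which the entries depend on the weights.

\begin{lemma}\label{lem:amgm}
Let $c\ge0$ and $R'+cs\le Z_{K'}(s)$ for all $s$, and let $h\in\mathbb R^N$ satisfy \eqref{eq:h}. Then, for every probability vector $w$,
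\[
\sum_{i:\,w_i>0}w_i\,\big(w_i^ce^{h^i}\big)\le e^{K'}\prod_{i:\,w_i>0}\big(w_i^ce^{h^i}\big)^{w_i}.
\]
\end{lemma}

\begin{proof}
We must show that $\Gamma(w):=\log\sum_iw_i^{1+c}e^{h^i}-\sum_iw_ih^i+c\Ent(w)$ is at most $K'$. This function is continuous on the simplex. Let $w$ be a maximizer, and on its support put $z_i=h^i+c\log w_i$ and $M=\sum_iw_ie^{z_i}$. Then $\Gamma(w)=\log M-\sum_iw_iz_i$.

The first-order condition says that $(1+c)e^{z_i}/M-z_i$ is constant on the support. This expression is strictly convex in $z_i$, so the $z_i$ take at most two values. If they take one value, then $\Gamma(w)=0$.

Otherwise call the values $z_+>z_-$, and write the total weight of $\{i:z_i=z_+\}$ as $p=p(s)$. Then $\Gamma(w)=\varphi(s,z_+-z_-)$. Choose $i$ with $z_i=z_+$. Put $q_j=w_j/(1-p)$ if $z_j=z_-$, and $q_j=0$ for all other $j$. Since $w_i\le p$ and $c\ge0$,
\[
z_+\le h^i+c\log p,\qquad z_-=\sum_jq_jh^j-c\Ent(q)+c\log(1-p).
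\]
By \eqref{eq:h}, $z_+-z_-\le R'+cs\le Z_{K'}(s)$. Thus $\Gamma(w)\le K'$.
\end{proof}

Convex duality now produces the joint density.

\begin{proposition}\label{prop:upper}
For every $K>\Lambda(\theta)$ there is a smooth positive joint density $\psi$ with $\cD(\theta,\psi)\le K$.
\end{proposition}

\begin{proof}
Write $K=K_0+4\eta$ with $K_0>\Lambda(\theta)$ and $\eta>0$. By uniform continuity there are a finite set $U_0\subset U$ containing $o$ and a smooth partition of unity $(\phi_a)_{a\in U_0}$ on $U$ such that $v_a:=\int_U\phi_a>0$ and
\begin{equation}\label{eq:mesh}
|\theta^i(u)-\theta^i(y)|\le\eta\qquad\text{whenever }y\in U_0^N\text{ and }\prod_k\phi_{y^k}(u^k)>0 .
\end{equation}
Take $c,R$ from Lemma~\ref{lem:line} for $K_0$, and take $h^i$ from Lemma~\ref{lem:bellman} with $R'=R+\eta$. By \eqref{eq:shift}, Lemma~\ref{lem:amgm} applies at each point of $U_0^N$ with $K'=K_0+\eta$. Put $K_1=K_0+2\eta$.

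\emph{The finite problem.} A \emph{line} $\ell$ in direction $i$ is the set of points of $U_0^N$ with a given $y^{-i}$. Let $\pi_\ell$ be the probability on $\ell$ proportional to $v_{y^i}e^{\theta^i(y)}$. For $\xi:U_0^N\to(0,\infty)$, put $\xi(\ell)=\sum_{y\in\ell}\xi(y)$ and
\[
J_\ell(\xi):=\sum_{y\in\ell}\xi(y)\log\frac{\xi(y)}{\xi(\ell)\pi_\ell(y)}-K_1\xi(\ell).
\]
Each $J_\ell$ is convex and positively homogeneous. We claim that some $\xi$ has $J_\ell(\xi)<0$ for all $\ell$.

Suppose not. The vectors that strictly dominate $(J_\ell(\xi))_\ell$ for some $\xi$ form an open convex set not containing the origin. Separation gives $\lambda_\ell\ge0$, not all zero, such that $\sum_\ell\lambda_\ell J_\ell(\xi)\ge0$ for every $\xi$. In the rest of the proof of the claim, sums and products run over lines with $\lambda_\ell>0$. For such a line, in direction $i$, and for $y\in\ell$, set
\[
\mu_\ell(y)=\lambda_\ell^c\,e^{h^i(y)}\prod_kv_{y^k},\qquad
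\bar\lambda(y)=\sum_{\ell'\ni y}\lambda_{\ell'},\qquad w_\ell(y)=\frac{\lambda_\ell}{\bar\lambda(y)} .
\]
Let $\xi(y)=e^{K_1}\prod_{\ell\ni y}\mu_\ell(y)^{w_\ell(y)}$ at points on at least one such line, and $\xi(y)=1$ elsewhere. On $\ell$ we have $\mu_\ell=\mu_\ell(\ell)\pi_\ell$. The inequality $a\log(a/b)-a+b\ge0$, with $a=\xi(\ell)$ and $b=\mu_\ell(\ell)$, gives
\[
J_\ell(\xi)\le\sum_{y\in\ell}\Big[\xi(y)\Big(\log\frac{\xi(y)}{\mu_\ell(y)}-K_1\Big)-\xi(y)+\mu_\ell(y)\Big].
\]
Multiply by $\lambda_\ell$ and sum. By the choice of $\xi$, the first terms cancel at each $y$, so
\[
\sum_\ell\lambda_\ell J_\ell(\xi)\le\sum_{y:\,\bar\lambda(y)>0}\bar\lambda(y)\Big[\sum_{\ell\ni y}w_\ell(y)\mu_\ell(y)-\xi(y)\Big].
\]
At a fixed $y$, the numbers $\mu_\ell(y)$ are a common multiple of the numbers $w_\ell(y)^ce^{h^i(y)}$. Lemma~\ref{lem:amgm} bounds the inner sum by $e^{-\eta}\xi(y)$. The right-hand side is therefore negative, a contradiction. This proves the claim.

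\emph{The density.} Normalize the $\xi$ given by the claim to have total mass one, and set
\[
\psi(u)=\sum_{y\in U_0^N}\xi(y)\prod_k\frac{\phi_{y^k}(u^k)}{v_{y^k}} .
\]
This is a smooth positive density. Fix $i$ and $u^{-i}$, and consider the lines $\ell$ in direction $i$ with $\prod_{k\ne i}\phi_{y^k}(u^k)>0$. For each of them define two densities on $U$,
\[
\psi_\ell=\sum_{y\in\ell}\frac{\xi(y)}{\xi(\ell)}\frac{\phi_{y^i}}{v_{y^i}},\qquad
\bar\pi_\ell=\sum_{y\in\ell}\pi_\ell(y)\frac{\phi_{y^i}}{v_{y^i}} .
\]
Data processing and $J_\ell(\xi)<0$ give $\KL(\psi_\ell\|\bar\pi_\ell)\le K_1$. By \eqref{eq:mesh}, $\bar\pi_\ell\le e^{2\eta}\pi^i_\theta(\cdot\mid u^{-i})$. Hence $\KL(\psi_\ell\|\pi^i_\theta(\cdot\mid u^{-i}))\le K_1+2\eta=K$. The conditional $\psi^i(\cdot\mid u^{-i})$ is a mixture of these $\psi_\ell$, so it obeys the same bound.
\end{proof}

\subsection{The Exact Error Formula}

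The bound just obtained is optimal for every gap field.

\begin{theorem}\label{thm:main}
For every score profile $\theta$,
\[
\sup_\Psi\cD(\theta+\Psi)=\Lambda(\theta).
\]
The supremum may be taken over continuous or over smooth functions $\Psi$ on $U^N$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives $\cD(\theta+\Psi)\le\Lambda(\theta+\Psi)=\Lambda(\theta)$. For the converse, fix a branching loop $\cT$ of length $n$ with entropy $S$ and mean gain $G>0$. We construct smooth functions $\Psi$ for which $\cD(\theta+\Psi)$ is at least $\varphi(-S,G)$, up to an arbitrarily small error.

\emph{Step 1: a graph of configurations.} Run paths of $\cT$ one after another, indexed by $b\in\mathbb Z$. The mover at step $k\in\{1,\ldots,n\}$ of path number $b$ receives the label
\[
\tau=(b\bmod4,\ i_1,\ldots,i_k),
\]
where $i_1,\ldots,i_k$ are the movers of that path so far. It keeps the label until it moves again. The label determines the chosen action $a(\tau)$, and it determines the time $bn+k$ modulo $4n$.

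A \emph{configuration} $\omega=(\omega^1,\ldots,\omega^N)$ lists the labels held at some moment of such a run. The profile at that moment is $a(\omega):=(a(\omega^j))_j$. Let $\Omega$ be the finite set of configurations, and write $\omega\to\omega'$ if they occur consecutively in some run. Every player moves during every path, so the labels of a configuration were issued fewer than $2n$ steps apart. One can therefore tell which of two such labels is newer from the two labels alone. The newest label determines the possible continuations of the run, so the walks in $\Omega$ are exactly the pieces of runs.

A configuration depends only on $b\bmod 4$, the current path and the preceding path. Hence the graph is strongly connected. From the end of a path there are $|\cT|^k$ walks of length $kn$, so the Perron root is $\rho=e^S$. Choose positive Perron vectors $\mu,\lambda$ with
\[
\sum_{\omega:\,\omega\to\omega'}\mu(\omega)=\rho\mu(\omega'),\qquad
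\sum_{\omega':\,\omega\to\omega'}\lambda(\omega')=\rho\lambda(\omega).
\]
After a cyclic shift, a closed walk is a concatenation of paths of $\cT$, so it gains at least $G$ per step on average. Let $-\chi(\omega)$ be the minimum of $\text{gain}-G\cdot\text{length}$ over walks ending at $\omega$. This is finite, and for each edge $\omega\to\omega'$ with mover $i$,
\begin{equation}\label{eq:chi}
\theta^i(a(\omega))+\chi(\omega)\le\theta^i(a(\omega'))+\chi(\omega')-G .
\end{equation}

We also need the following property. If player $i$ holds the newest label of $\omega'$, then for $\omega\in\Omega$,
\begin{equation}\label{eq:lineprop}
\omega^{-i}=\omega'^{\,-i}\ \text{ and }\ \omega\ne\omega'\quad\Longleftrightarrow\quad\omega\to\omega' .
\end{equation}
The implication from right to left is immediate. For the other, let $\tau$ be the newest label in $\omega^{-i}=\omega'^{\,-i}$. Consecutive movers differ, so $\omega'^{\,i}$ was issued directly after $\tau$. It is thus determined by $\tau$ and $i$. If $i$ also held the newest label of $\omega$, the same reasoning would give $\omega=\omega'$. So $\tau$ is the newest label of $\omega$. A move by $i$ is permitted after $\tau$, and it leads from $\omega$ to $\omega'$.

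\emph{Step 2: the function $\Psi$.} Fix $\eta>0$. For each label $\tau$ choose a closed ball $B_\tau$ in the interior of $U$, close to $a(\tau)$, so that the balls are disjoint and have a common volume $v$. Choose smooth functions $\phi_\tau$ with disjoint supports, $\mathbf 1_{B_\tau}\le\phi_\tau\le1$ and $\int\phi_\tau\le e^\eta v$. We may arrange that $|\theta^i(u)-\theta^i(a(\omega))|\le\eta$ whenever $\prod_j\phi_{\omega^j}(u^j)>0$. For $\zeta>0$, define
\[
\Psi(u):=\log\Big(\zeta+\sum_{\omega\in\Omega}\mu(\omega)e^{\chi(\omega)}\prod_j\phi_{\omega^j}(u^j)\Big).
\]
Let $i$ hold the newest label of $\omega'$, and write
\[
B=B_{\omega'^{\,i}},\qquad B^-=\prod_{j\ne i}B_{\omega'^{\,j}},\qquad
M=v\,\mu(\omega')\,e^{\chi(\omega')+\theta^i(a(\omega'))}.
\]
For $u^{-i}\in B^-$, property \eqref{eq:lineprop} shows that only $\omega'$ and its predecessors contribute to the sum defining $\Psi$. By \eqref{eq:chi} and the equation for $\mu$,
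\[
\int_Be^{\theta^i+\Psi}du^i\ge e^{-\eta}M,\qquad
\int_Ue^{\theta^i+\Psi}du^i\le e^{2\eta}M(1+\rho e^{-G})+\zeta|U|e^{C_\theta}.
\]
Since $(1+\rho e^{-G})^{-1}=p(G-S)$, a sufficiently small $\zeta$ gives, for all $\omega'$ at once,
\begin{equation}\label{eq:pilarge}
\pi^i_{\theta+\Psi}(B\mid u^{-i})\ge e^{-4\eta}p(G-S),\qquad u^{-i}\in B^- .
\end{equation}

\emph{Step 3: the lower bound.} Let $\psi$ be any joint density, and let $\psi_\omega$ be its mass on $\prod_jB_{\omega^j}$. The equation for $\lambda$ gives
\[
\sum_{\omega'}\lambda(\omega')\Big[\sum_{\omega:\,\omega\to\omega'}\psi_\omega-\rho\,\psi_{\omega'}\Big]=0 .
\]
Choose $\omega'$ for which the bracket is nonnegative, with $i,B,B^-$ as above. The boxes of $\omega'$ and of its predecessors are disjoint and lie in $\{u^{-i}\in B^-\}$. That set therefore has mass at least $(1+\rho)\psi_{\omega'}$. Consequently
\[
\psi^i(B\mid u^{-i})\le\frac1{1+\rho}=p(-S)
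\]
on a subset of $B^-$ of positive measure. For small $\eta$, this is below the bound in \eqref{eq:pilarge}. Data processing for the partition $\{B,U\setminus B\}$ then gives
\[
\cD(\theta+\Psi,\psi)\ge d\big(p(-S)\,\|\,e^{-4\eta}p(G-S)\big).
\]
The right-hand side does not depend on $\psi$ and tends to $\varphi(-S,G)$ as $\eta\to0$.
\end{proof}

\subsection{Bounded Four-Cycle Defects}

To evaluate $\Lambda$, we average the coordinate-path potential over all orders of the players, as proposed in \cite{Lowd12}. We need the fact that the errors of this potential are the row sums of an antisymmetric matrix.

\begin{lemma}\label{lem:potential}
Suppose $|\square^{ij}|\le\delta$ for all $i\ne j$. There are continuous functions $\Phi$ and $A_{ij}=-A_{ji}$ on $U^N$, with $|A_{ij}|\le\delta/2$, such that $\theta^i-\Phi-\sum_{j\ne i}A_{ij}$ does not depend on $u^i$.
\end{lemma}

\begin{proof}
For $0\le s\le1$, let $E_k^s=I-(1-s)\nabla_k$. This operator averages a function over keeping $u^k$, with weight $s$, and replacing it by $o$. The operators $E^s_k$ and $\nabla_j$ all commute, $\nabla_kE_k^s=s\nabla_k$, and $\frac{d}{ds}E_k^s=\nabla_k$. Define
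\[
\Phi=\sum_j\int_0^1\prod_{k\ne j}E_k^s\,\nabla_j\theta^j\,ds,\qquad
A_{ij}=\int_0^1s\prod_{k\ne i,j}E_k^s\,\square^{ij}\,ds .
\]
Then $A$ is antisymmetric and $|A_{ij}|\le\delta/2$. Moreover,
\[
\nabla_i\Phi=\int_0^1\Big[\prod_{k\ne i}E_k^s\,\nabla_i\theta^i+s\sum_{j\ne i}\prod_{k\ne i,j}E_k^s\,\nabla_i\nabla_j\theta^j\Big]ds .
\]
Integrating $\frac d{ds}\big[s\prod_{k\ne i}E^s_k\,\nabla_i\theta^i\big]$ over $[0,1]$ gives the same expression for $\nabla_i\theta^i$, with $\theta^i$ in place of $\theta^j$. Subtracting, $\nabla_i(\theta^i-\Phi)=\sum_{j\ne i}A_{ij}$. Finally, $f-\nabla_if$ does not depend on $u^i$ for any $f$.
\end{proof}

For a probability vector $q=(q_1,\ldots,q_{N-1})$, put $M(q)=\sum_{k=1}^{N-1}kq_k$, and define
\begin{equation}\label{eq:FN}
F_N(\delta):=\max_q\varphi\big(-\Ent(q),\,\delta M(q)\big)
=\max_q\Big[\log\frac{e^{\Ent(q)}+e^{\delta M(q)}}{e^{\Ent(q)}+1}-\frac{\delta M(q)}{e^{\Ent(q)}+1}\Big].
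\end{equation}
In particular $F_2(\delta)=\log\cosh(\delta/2)$. For $\delta>0$,
\begin{equation}\label{eq:strict}
F_N(\delta)<\kappa\big((N-1)\delta\big).
\end{equation}
Indeed, the weak inequality follows from $M(q)\le N-1$. Equality would force $M(q)=N-1$, hence $p(-\Ent(q))=\frac12$, whereas $p_r<\frac12$ for every $r>0$.

\begin{theorem}\label{thm:FN}
If $|\square^{ij}|\le\delta$ for all $i\ne j$, then $\cD(\theta)\le\Lambda(\theta)\le F_N(\delta)$. For every $U$, $o$, $N$ and $\delta$, the supremum of $\cD(\theta)$ over smooth profiles satisfying this hypothesis equals $F_N(\delta)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $h^i=\sum_{j\ne i}A_{ij}$. Fix $i$ and a probability vector $(w_j)_{j\ne i}$, and let $q_1\le\cdots\le q_{N-1}$ be its increasing rearrangement. With $y_i=1$ and $y_j=-w_j$, antisymmetry gives
\begin{align}
h^i-\sum_{j\ne i}w_jh^j&=\sum_{k<l}A_{kl}(y_k-y_l)\le\frac\delta2\sum_{k<l}|y_k-y_l|\notag\\
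&=\frac\delta2\Big[N+\sum_{k=1}^{N-1}(2k-N)q_k\Big]=\delta M(q).\label{eq:rank}
\end{align}

Let $\cT$ be a branching loop of length $n$. Since $(i_n,u_n)=(i_0,u_0)$, Lemma~\ref{lem:potential} shows that each of its paths has gain
\[
\sum_{k=0}^{n-1}\big[h^{i_k}(u_k)-h^{i_{k+1}}(u_k)\big].
\]
Choose a path uniformly from $\cT$. Let $q^{(k)}$ be the increasing rearrangement of the conditional law of $i_{k+1}$ given $i_1,\ldots,i_k$, viewed as a law on the players other than $i_k$. Put $\bar q=\frac1n\sum_{k=0}^{n-1}\mathbb Eq^{(k)}$. The movers $i_1,\ldots,i_k$ determine $u_k$, so \eqref{eq:rank} gives $G(\cT)\le\delta M(\bar q)$. The chain rule and concavity of entropy give
\[
S(\cT)=\frac1n\sum_{k=0}^{n-1}\mathbb E\Ent(q^{(k)})\le\Ent(\bar q).
\]
On the segment from $\bar q$ to the point mass at $N-1$, the function $M$ is nondecreasing and $\Ent$ varies continuously to $0$. Some $q$ on this segment has $\Ent(q)=S(\cT)$ and $\delta M(q)\ge G(\cT)^+$. Hence $\Lambda(\theta)\le F_N(\delta)$.

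\emph{Optimality.} Fix a rational $q$ and an integer $n$ with all $nq_d$ integral. Choose distinct points $a_1,\ldots,a_{N+n}\in U\setminus\{o\}$ and smooth functions $\phi_k\ge0$ with $\sum_k\phi_k\le1$, $\phi_k(a_k)=1$ and $\phi_k(o)=0$. Set
\begin{equation}\label{eq:rankgame}
Q(a,b)=\sum_{k,l}\sgn(k-l)\phi_k(a)\phi_l(b),\qquad
\theta^i(u)=\frac\delta2\sum_{j\ne i}Q(u^i,u^j).
\end{equation}
Then $\square^{ij}=\delta Q(u^i,u^j)$ is bounded by $\delta$, and $C_\theta\le(N-1)\delta$ for every $n$.

Consider paths whose first movers are $1,\ldots,N$ and whose $k$th mover always chooses $a_k$. At each later step and for each $d\in\{1,\ldots,N-1\}$, exactly one player has $d$ opponents who moved more recently than it did. If that player moves, $d$ of its comparisons change from $-1$ to $1$, and it gains $\delta d$. Take all paths of length $N+n$ in which each $d$ is selected $nq_d$ times. They form a tree with $n!/\prod_d(nq_d)!=e^{n\Ent(q)+o(n)}$ paths, each of gain $n\delta M(q)+O(1)$.

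After closing up, we obtain $\Lambda(\theta)\ge\varphi(-\Ent(q),\delta M(q))-o(1)$ as $n\to\infty$. Adding $\Psi$ preserves the defects, so Theorem~\ref{thm:main} and the density of rational $q$ finish the proof.
\end{proof}

The same value is optimal under a bound on the cross-partial gaps when actions are vectors.

\begin{remark}\label{rmk:simplex}
Let $U=\{a\in\mathbb R^m_+:\sum_ka_k\le1\}$ and $o=0$, and suppose all entries of the matrices $\Delta^{ij}$ are bounded by $\varepsilon$ in absolute value. By \eqref{eq:stokes}, $\cD(\theta)\le F_N(\varepsilon)$. For $m=N+n$, take the $\phi_k$ in \eqref{eq:rankgame} to be the coordinates and $\delta=\varepsilon$. Then $\Delta^{ij}_{kl}=\varepsilon\sgn(k-l)$. Thus $F_N(\varepsilon)$ is the optimal bound valid in all dimensions $m$.
\end{remark}

\subsection{Special Cases}

For two players the movers alternate, so loops cannot branch.

\begin{corollary}\label{cor:two}
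Let $\alpha(\theta):=\sup_\cT G(\cT)$, the supremum being over branching loops. Then $\Lambda(\theta)\ge\log\cosh(\alpha(\theta)/2)$, with equality if $N=2$.
\end{corollary}

\begin{proof}
Take $s=0$ in Lemma~\ref{lem:line}(i). If $N=2$, every branching loop has $S=0$.
\end{proof}

Recall that $\Phi$ is an \emph{$\alpha$-potential} of $\theta$ if $\theta^i-\Phi$ changes by at most $\alpha$ under every deviation of player $i$ \cite{COP13,GLZ24}. The optimal bound under this hypothesis is also explicit.

\begin{corollary}\label{cor:alpha}
The supremum of $\cD(\theta)$ over score profiles having an $\alpha$-potential is
\[
\max_{1/N\le p\le1/2}\big[\log(1-p+pe^\alpha)-p\alpha\big].
\]
\end{corollary}

\begin{proof}
Every branching loop has $G\le\alpha$ and $0\le S\le\log(N-1)$, so $p(-S)\in[1/N,1/2]$. This gives the upper bound. For the lower bound, use the points $a_k$ and functions $\phi_k$ from the proof of Theorem~\ref{thm:FN}, and set
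\[
\theta^i(u)=\alpha\sum_k\phi_k(u^i)\prod_{j\ne i}\sum_{l<k}\phi_l(u^j)\in[0,\alpha].
\]
Then $\Psi$ is an $\alpha$-potential of $\theta+\Psi$. Let the first movers be $1,\ldots,N$, let the $k$th mover choose $a_k$, and allow all $(N-1)^n$ continuations. Each of the last $n$ steps gains $\alpha$. Close up, let $n\to\infty$, and apply Lemma~\ref{lem:line}(i) and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Scalar Actions and Large-\texorpdfstring{$N$}{N} Analysis}

We return to the hypotheses of \cite[Thm.~16]{Liu26}. Let $U$ be a compact interval, and let $\mathcal K_N(\varepsilon)$ be the supremum of $\cD(\theta)$ over $C^2$ profiles with $|\Delta^{ij}|\le\varepsilon$ for all $i\ne j$.

\begin{theorem}\label{thm:scalar}
Let $\varepsilon>0$, $\delta=\varepsilon|U|^2/4$ and $r=(N-1)\delta$. Then
\[
\max\Big\{\log\cosh\frac r2,\ \Big(1-\frac5{\sqrt N-1}\Big)\kappa(r)\Big\}
\le\mathcal K_N(\varepsilon)\le F_N(\delta)<\kappa(r).
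\]
In particular:
\begin{enumerate}
\item $\mathcal K_2(\varepsilon)=\log\cosh(\varepsilon|U|^2/8)$.
\item $\mathcal K_N(\varepsilon)<(N-1)^2\varepsilon^2|U|^4/128$, and for each $N$ the ratio of the two sides tends to one as $\varepsilon\to0$.
\item $\mathcal K_N(\varepsilon)/\kappa(r)\to1$ as $N\to\infty$, uniformly in $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Translate so that $U=[-a,a]$, and take $o=0$. Then $\delta=\varepsilon a^2$, and \eqref{eq:stokes} gives $|\square^{ij}|\le\delta$. The upper bounds follow from Theorem~\ref{thm:FN} and \eqref{eq:strict}.

For the lower bounds, split the players into at least two groups $I_1,I_2,\ldots$ of consecutive indices, and let $\nu(i)$ be the index of the group containing $i$. Set
\[
\theta^i(u)=\frac\varepsilon2\,u^i\sum_j\sgn(\nu(i)-\nu(j))\,u^j ,
\]
so that $\Delta^{ij}=\varepsilon\sgn(\nu(i)-\nu(j))$. Let the players $1,\ldots,N$ first move to $-a$, and then proceed in rounds. In each round every player reverses the sign of its action once. The groups move in increasing order, and the order within each group is arbitrary.

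When player $i$ moves, the earlier groups have already reversed and the later ones have not. Its gain is therefore $\delta(N-|I_{\nu(i)}|)$. Close up these trees and let the number of rounds grow. Lemma~\ref{lem:line}(i) and Theorem~\ref{thm:main} give
\[
\mathcal K_N(\varepsilon)\ge\varphi(s,G_*)\qquad\text{for }-S_*\le s\le0,
\]
where $G_*=\delta(N-\max_\nu|I_\nu|)$ and $S_*=\frac1N\sum_\nu\log(|I_\nu|!)$. Singleton groups and $s=0$ give the bound $\log\cosh(r/2)$.

The second lower bound is trivial for $N\le36$. For larger $N$, put $k=\lfloor\sqrt N\rfloor$ and use groups of sizes $k$ and $k+1$. This is possible because the remainder of $N$ modulo $k$ is smaller than the quotient. Then $G_*\ge r\big(1-\frac k{N-1}\big)$. Also $S_*\ge\log(k/e)$, so $p_0:=p(-S_*)\le e/k$.

The function $f_{G_*}$ is concave, vanishes at $1$, and attains its maximum $\kappa(G_*)$ at a point below $\frac12$. Its maximum over $[p_0,\frac12]$ is thus at least $(1-p_0)\kappa(G_*)$. Since $\kappa(r)/r^2$ decreases,
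\[
\frac{\mathcal K_N(\varepsilon)}{\kappa(r)}\ge\Big(1-\frac ek\Big)\Big(1-\frac k{N-1}\Big)^2\ge1-\frac ek-\frac{2k}{N-1}\ge1-\frac{e+2}{\sqrt N-1}.
\]
The three listed statements follow from $F_2(\delta)=\log\cosh(\delta/2)$, from $\kappa(r)\le r^2/8$, and from $\log\cosh(r/2)\sim r^2/8$ as $r\to0$.
\end{proof}

\section{Value Loss for Frozen Responses}\label{sec:value}

We now let $(t,x)$ vary and write $\theta_{t,x}=(H^i_v(t,x,\cdot)/\gamma^i)_i$. We work under the standing assumptions of \cite{Liu26}, with classical frozen values. Suppose a policy $\hat\pi^i$ is admissible for the frozen problem in the sense of \cite[Def.~3]{Liu26}. The proof of \cite[Cor.~17]{Liu26} shows by It\^o's formula that its value $\tilde V^i_{\hat\pi}$ satisfies
\begin{equation}\label{eq:gap}
(\tilde V^i-\tilde V^i_{\hat\pi})(t,x;u^{-i})
=\gamma^i\,\mathbb E^{\hat\pi}\!\int_t^Te^{-\beta^i(s-t)}
\KL\big(\hat\pi^i(\cdot\mid u^{-i};s,X_s)\,\|\,\pi^i_{\theta_{s,X_s}}(\cdot\mid u^{-i})\big)\,ds .
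\end{equation}
The densities of Proposition~\ref{prop:upper} can be joined smoothly in $(t,x)$ and inserted into this identity.

\begin{corollary}\label{cor:value}
Suppose $\theta_{t,x}(u)$ is jointly continuous and $\Lambda(\theta_{t,x})<K$ for all $(t,x)$. There is a positive joint density $\hat\psi(u;t,x)$, smooth in all variables, with $\cD(\theta_{t,x},\hat\psi(\cdot;t,x))\le K$ for all $(t,x)$. If its conditional $\hat\pi^i$ is admissible, then
\[
0\le(\tilde V^i-\tilde V^i_{\hat\pi})(t,x;u^{-i})\le\gamma^iK\int_t^Te^{-\beta^i(s-t)}ds .
\]
\end{corollary}

\begin{proof}
At each $(t,x)$, Proposition~\ref{prop:upper} gives a smooth positive density with error below $K$. A uniform change of the scores by $\eta$ changes the error by at most $2\eta$, so the same density has error at most $K$ in a neighborhood of $(t,x)$. Mix these densities with a locally finite smooth partition of unity in $(t,x)$ subordinate to the neighborhoods. The conditionals of a mixture are mixtures of the conditionals, so convexity preserves the bound. Now apply \eqref{eq:gap}.
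\end{proof}

For example, let $U$ be an interval, let $\gamma^i=\gamma$ for all $i$, and suppose $|\partial_{u^i}\partial_{u^j}(H^i_v-H^j_v)|\le\bar\varepsilon$ with $\bar\varepsilon>0$. Put $\bar r=(N-1)\bar\varepsilon|U|^2/4$. The loss rate $\gamma K$ can then be taken below $\min\{\bar r^2/(8\gamma),\bar r\}$, and below $\bar r/2$ for two players. The corresponding rate in \cite{Liu26} is $\gamma(e^{8\bar r/\gamma}-1)^2$.

\section{Concluding Remarks}\label{sec:concluding}

Exact compatibility depends only on the gains along closed deviation paths. The worst-case error of approximate compatibility depends on one further quantity, the entropy of the order in which the players can collect those gains. Theorem~\ref{thm:main} combines the two into the optimal bound for each gap field. It is a worst-case statement, and a particular system of responses may have error smaller than $\Lambda(\theta)$.

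Some questions remain open. For scalar actions and fixed $N\ge3$, Theorem~\ref{thm:main} expresses $\mathcal K_N(\varepsilon)$ as a supremum of $\Lambda$, but we have evaluated it only as $\varepsilon\to0$ or $N\to\infty$. The densities of Proposition~\ref{prop:upper} solve a finite convex program whose size is exponential in $N$, and we have no efficient construction. Noncompact action sets, including the linear-quadratic example of \cite{Liu26}, are not covered.

\appendix
\section{Proof of Lemma~\ref{lem:convex}}\label{app}

By the implicit function theorem, $Z=Z_K$ is smooth. Put $y=s+Z(s)$, $p=p(s)$ and $w=p(y)$. The defining equation reads
\[
\log(1+e^y)-\log(1+e^s)-p\,(y-s)=K .
\]
Differentiating gives $y'=p(1-p)Z/(w-p)>0$. At $s=0$ we have $y'>1$, because $w-\frac12<Z/4$. Thus $Z'(0)>0$.

Let $X=w(1-p)$ and $Y=p(1-w)$. Then $X-Y=w-p$ and $\log(X/Y)=Z$. Hence $L:=(w-p)/Z$ is the logarithmic mean of $X$ and $Y$, so $Y<L<X$, and $y'=p(1-p)/L$. Logarithmic differentiation gives
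\[
\frac{y''}{y'}=1-2p+\frac{y'-1}{Z}-\frac{w(1-w)y'-p(1-p)}{w-p}.
\]
Multiply by $Z$, and use $(1-2p)(w-p)+2p(1-p)=X+Y$ and $w(1-w)p(1-p)=XY$. This yields
\[
\frac{Zy''}{y'}=\frac{X+Y}{L}-1-\frac{XY}{L^2}=\Big(\frac XL-1\Big)\Big(1-\frac YL\Big)>0 .
\]
So $Z''=y''>0$. Together with $Z'(0)>0$, this proves the lemma.\qed

\end{document}
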